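# Sharp limits on the error tolerance of inexact proximal point methods with a fixed Bregman kernel in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the error that can be allowed in the subproblems of a proximal point method for equilibrium problems in an infinite dimensional reflexive Banach space. The Bregman kernel and the error criterion are fixed during the run, and the regularization parameters stay away from zero. The bound holds for every kernel satisfying the assumptions of Iusem and Nasri, every method that learns about the problem through the approximate solutions, and every tolerance that is a nondecreasing function of the step lengths, the residual and the Bregman distance. Its order depends only on the best power types of uniform convexity of the space and its dual. On bounded feasible sets it is attained up to a constant when these power types are attained, as in $L^p$, and otherwise up to an arbitrarily small change of exponents.

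**Keywords:** Bregman distance, Equilibrium problem, Inexact solutions, Lower bound, Proximal point method, Uniform convexity.

## 1 Introduction

Throughout this paper, $B$ is a real reflexive Banach space of infinite dimension. Take a nonempty closed convex set $K\subset B$ and a bifunction $f:K\times K\to\mathbb R$ with the following properties.

P1: $f$ vanishes on the diagonal.

P2: $f$ is convex and lower semicontinuous in its second argument.

P3: $f$ is upper semicontinuous in its first argument.

The equilibrium problem $\mathrm{EP}(f,K)$ asks for a point $x^*\in K$ with $f(x^*,z)\ge0$ for every $z\in K$ (see [1]). The choice $f(y,z)=\varphi(z)-\varphi(y)$ gives the minimization of a convex function $\varphi$ on $K$. A sequence $\{z^j\}\subset K$ is *asymptotically solving* if $\liminf_j f(z^j,z)\ge0$ for every $z\in K$.

The proximal point method [14] reduces such a problem to a sequence of regularized ones. In a Banach space the regularization uses a convex function $g$, called the kernel, and its Bregman distance $D_g(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle$. Given a point $x$ and a parameter $\gamma>0$, a point $y\in K$ solves the subproblem with error $e\in B^*$ if

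$$f(y,z)\ge\langle v,z-y\rangle\quad\forall z\in K,\qquad\text{where } v=\gamma[g'(x)-g'(y)]+e. \tag{1}$$

We call $v$ the residual. In Hilbert spaces, with $g=\frac12\|\cdot\|^2$, Solodov and Svaiter [15] showed that an extra projection step preserves convergence under the relative error criterion

$$\|e\|_*\le\sigma\max\{\|v\|_*,\ \gamma\|x-y\|\},\qquad \sigma<1. \tag{2}$$

Iusem and Gárciga Otero [6] carried this approach to Banach spaces, and Iusem and Nasri [7] to equilibrium problems. In both papers, (2) gives way to other criteria. When $\|x-y\|<1$, Algorithm I of [7] requires

$$\|e\|_*\le\sigma\gamma D_g(y,x). \tag{3}$$

Algorithm II of [7], which descends from [16], requires

$$D_g\big(y,(g')^{-1}[g'(y)-\gamma^{-1}e]\big)\le\sigma D_g(y,x). \tag{4}$$

Other sufficient conditions appear in [5] and [18], and the solvability of inexact subproblems is studied in [13]. These results leave open whether a better kernel, or a better use of the approximate solutions, would permit much larger errors.

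We answer this question for all criteria of the form

$$\|e\|_*\le\gamma\,\psi\big(\|x-y\|,\ \gamma^{-1}\|v\|_*,\ \|g'(x)-g'(y)\|_*,\ D_g(y,x)\big), \tag{5}$$

where $\psi\ge 0$ is nondecreasing in each variable. Let $q$ and $q_*$ be the infima of the power types of the moduli of convexity of equivalent norms on $B$ and $B^*$. Fix any kernel as in [7], and keep $\gamma$ bounded away from zero. We prove that if some method can solve all smooth convex minimization problems from approximate solutions satisfying (5), then near the origin

$$\psi(s_1,s_2,s_3,s_4)\le C\max\{s_1^{q},\,s_2^{q_*},\,s_3^{q_*},\,s_4\}^{1-1/q}. \tag{6}$$

Conversely, suppose that both infima are attained. Then, with a suitable kernel, a small multiple of the right hand side (truncated for large arguments) is a valid tolerance for the pseudomonotone problems of [7] with $K$ in a fixed ball. In that case the family (5) has a largest valid member near the origin, up to constants. It has the order of (2) in Hilbert spaces, while in $L^p$ with $p\neq2$ no kernel and no $\sigma>0$ make (2) valid. If the infima are not attained, the converse holds with any larger exponents.

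The main step is a geometric theorem. For every kernel there is $c>0$ such that, for every small $t>0$, some pair of points in the unit ball satisfies

$$\langle g'(a)-g'(b),a-b\rangle=t,\qquad\|a-b\|\ge c\,t^{1/q},\qquad\|g'(a)-g'(b)\|_*\ge c\,t^{1/q_*}. \tag{7}$$

It is known that the geometry of $B$ limits both the convexity and the smoothness of a kernel [3], [11], and that quadratic bounds on both sides force $B$ to be isomorphic to a Hilbert space [2]. Such results yield pairs at which $g$ is flat, and possibly different pairs at which it is sharply curved. The bound (6) needs a single pair with both properties, at every scale and with no loss in the exponents.

Section 2 collects notation and known facts. In Section 3 we define the class of methods and find the threshold tolerance for a given kernel. Section 4 proves (7). In Section 5 we prove (6) and its converse, and apply them to $L^p$.

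## 2 Preliminary results

We write $U_X$ for the closed unit ball of a Banach space $X$, and $U=U_B$. For a real function $F$, let $\operatorname{osc}F=\sup F-\inf F$ and

$$\Delta_F(y,h)=F(y+h)+F(y-h)-2F(y).$$

For a convex, Gâteaux differentiable $g:B\to\mathbb R$, put $\nu_g(x,t)=\inf\{D_g(y,x):\|y-x\|=t\}$ and

$$Q_g(x,y)=\langle g'(x)-g'(y),x-y\rangle=D_g(x,y)+D_g(y,x),\qquad \omega_g(x,y)=\frac{Q_g(x,y)}{\|x-y\|},$$

with $\omega_g(x,x)=0$. We call $g$ a *kernel* if it satisfies the following assumptions, taken from [7].

H1: Each function $D_g(x,\cdot)$ has bounded sublevel sets.

H2: For each $t>0$, $\nu_g(\cdot,t)$ is bounded away from zero on bounded sets.

H3: The restriction of $g'$ to any bounded set is uniformly continuous.

H4: $g'(B)=B^*$.

H5: $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Proposition 2.1.** *Let $g$ be convex and Gâteaux differentiable, and take $x,y\in B$ and $t>0$.*

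*i) If $\|x-y\|\ge t$, then $\|g'(x)-g'(y)\|_*\ge\omega_g(x,y)\ge D_g(y,x)/\|x-y\|\ge\nu_g(x,t)/t$.*

*ii) $t\|g'(x)-g'(y)\|_*\le D_g(x,y)+\sup_{\|h\|=t}D_g(x+h,x)$.*

*Proof.* The first two inequalities in (i) are immediate. The third holds because $D_g(\cdot,x)$ is convex and vanishes at $x$. For (ii), optimize over $h$ in

$$0\le D_g(x+h,y)=D_g(x,y)+\langle g'(x)-g'(y),h\rangle+D_g(x+h,x).\qquad\square$$

A kernel is strictly convex by H2, and $g$ and $g'$ are bounded on bounded sets by H3. By H4 and Proposition 2.1(i), $g'$ is a homeomorphism onto $B^*$.

**Definition 2.2.** *A Banach space $X$ is $r$-convex if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^r$, for some $c>0$. The infimum of such $r$ is denoted by $q(X)$. We set $q=q(B)$ and $q_*=q(B^*)$.*

In dimension at least two, $r$-convexity forces $r\ge2$ (see [9], Section 1.e).

A *dyadic martingale* is a finite sequence $M_0,\dots,M_N$ with $M_0$ constant and $M_n=M_{n-1}+\epsilon_nh_n$. Here the $\epsilon_n$ are independent symmetric signs, and the *step* $h_n\in X$ is a function of $\epsilon_1,\dots,\epsilon_{n-1}$.

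**Theorem 2.3.**

*i) If $X$ has an equivalent uniformly convex norm, then $q(X)$ and $q(X^*)$ are finite.*

*ii) For $2\le r<\infty$, $X$ is $r$-convex if and only if there is $A$ such that $\sum_n\mathbb E\|h_n\|^r\le A\,\mathbb E\|M_N\|^r$ for all dyadic martingales in $X$.*

*Proof.* See Pisier [11]. $\square$

If $X$ is infinite dimensional and $E\subset X$ is a finite dimensional subspace, then $X$ is isomorphic to the direct sum of $X/E$ and a Euclidean space. Hence (ii) gives $q(X/E)=q(X)$.

The following passage from functions to norms is standard (cf. [3], [8]).

**Proposition 2.4.** *Let $\mu:(0,1]\to(0,\infty)$ be nondecreasing. Suppose that a bounded $F:U_X\to\mathbb R$ satisfies $\Delta_F(y,h)\ge\mu(\|h\|)$ whenever $h\ne0$ and $y\pm h\in U_X$. Then $X$ has an equivalent norm with modulus of convexity at least $c\mu(c\varepsilon)$, for some $c>0$.*

*Proof.* After symmetrizing and subtracting a constant, $F$ is even and $F(0)=0$. Thus $F(y)\ge\mu(\|y\|)/2$ for $y\neq0$. Being bounded and midpoint convex, $F$ is convex and Lipschitz on $\frac12U_X$, say with constant $A$.

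Let $\ell=\mu(1/4)/4$. The set $\{F\le\ell\}$ lies in $\frac14U_X$ and is the unit ball of an equivalent norm $|\cdot|$, on whose unit sphere $F=\ell$. If $x\neq y$ lie on that sphere and $z=(x+y)/2\ne0$, then

$$\tfrac12\mu(\|x-y\|/2)\le F(z/|z|)-F(z)\le A(1-|z|).$$

If $z=0$, then $1-|z|=1$. The result follows. $\square$

By H2, this proposition applies to the restriction of any kernel to $U$. Therefore $2\le q,q_*<\infty$ whenever $B$ carries a kernel.

## 3 The threshold tolerance for a given kernel

Fix a kernel $g$ and a number $\theta>0$. We use two monotonicity conditions from [7], each required for all $y,z\in K$.

P4: $f(y,z)+f(z,y)\le\theta Q_g(y,z)$.

P4\*: $f(y,z)\ge0$ implies $f(z,y)\le0$.

A *test problem* is a solvable problem $\mathrm{EP}(f,K)$ with $K\subset U$ that satisfies P1–P4 and P4\*. A *query* is a pair $(x,\gamma)\in B\times(\theta,\infty)$, and an *answer* to it is a pair $(y,e)\in K\times B^*$ satisfying (1). By Proposition 3.1 of [7], every query has an answer with $e=0$.

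A *criterion* is a set $\mathcal C\subset B\times B\times B^*$ containing all triples $(x,y,0)$. An answer is *acceptable* if $(x,y,u)\in\mathcal C$, where $u=e/\gamma$. Each of (2)–(5) defines a criterion.

**Definition 3.1.** *A method is a rule which, knowing $g$, $\theta$, $\mathcal C$ and $K$, chooses successive queries and points $z^j\in K$ as arbitrary functions of the answers already received. The criterion $\mathcal C$ is sustainable if some method makes $\{z^j\}$ asymptotically solving for every test problem and every choice of acceptable answers.*

No limit is placed on memory, computation or the number of queries.

Algorithm I of [7] relies on the inequality $\langle v,x-y\rangle\ge0$, which lets a hyperplane separate $x$ from the solutions. We show that no method can succeed if the criterion permits a stable violation of this inequality. The proof is a resisting oracle argument in the sense of [10].

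**Theorem 3.2.** *Suppose that the interior of $\mathcal C$ contains a triple $(a,b,u)$ with $a,b\in\operatorname{int}U$ and*

$$\langle g'(a)-g'(b)+u,\,a-b\rangle<0. \tag{8}$$

*Then there are a closed convex set $K\subset U$ and continuously differentiable convex functions $\varphi_1,\varphi_2:B\to\mathbb R$ such that the test problems given by $f_i(y,z)=\varphi_i(z)-\varphi_i(y)$ have the following properties.*

*i) Every query has an answer $(y,e)$ that is acceptable for both problems, with $\varphi_1=\varphi_2$ near $y$.*

*ii) No sequence is asymptotically solving for both problems.*

*In particular, $\mathcal C$ is not sustainable.*

*Proof.* Multiplying $f$, $\gamma$ and $e$ by the same positive number preserves (1) and $e/\gamma$, so we may assume $\theta=1$. Put $w_0=g'(a)-g'(b)+u$, so that $\langle w_0,b-a\rangle>0$. For $\mu>0$ define

$$\varphi(z)=\frac{\langle w_0,z-a\rangle^2}{2\langle w_0,b-a\rangle}+\mu D_g(z,a),\qquad w=\varphi'(b)=w_0+\mu[g'(b)-g'(a)].$$

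Since $(a,b,u)$ is interior to $\mathcal C$ and $(g')^{-1}$ is continuous, we can fix $\mu,\delta>0$ such that

$$\|g'(x)-g'(a)\|_*<\delta\ \Longrightarrow\ \big(x,\,b,\,w-g'(x)+g'(b)\big)\in\mathcal C. \tag{9}$$

Let $K=\{z\in U:\langle w,z-b\rangle\le0\}$. As $\langle w,b-a\rangle>0$, the point $a$ is interior to $K$ and $b$ lies on its boundary.

We have $\varphi(a)=0$ and $\varphi'(a)=0$. By Proposition 2.1(i), the set $V=\{\varphi\le4\varepsilon\}$ shrinks to $a$ as $\varepsilon\downarrow0$. Fix $\varepsilon>0$ so that $V\subset\operatorname{int}K$ and

$$\|\varphi'(z)\|_*<\delta/2,\qquad\|g'(z)-g'(a)\|_*<\delta/2\qquad\forall z\in V.$$

Next we modify $\varphi$ inside $V$ in two ways. Choose $a_1\ne a_2$ with $\varphi(a_i)<\varepsilon$. Put $\chi_i=2\varepsilon+\lambda D_g(\cdot,a_i)$, with $\lambda>0$ so small that $\chi_i\le3\varepsilon$ and $\|\chi_i'\|_*<\delta/2$ on $2U$.

Let $H(s)=|s|$ for $|s|\ge\varepsilon$, and $H(s)=(s^2+\varepsilon^2)/(2\varepsilon)$ otherwise. The function $m(s,t)=\frac12[s+t+H(s-t)]$ is convex and continuously differentiable, and its partial derivatives are nonnegative with sum one. Also $m(s,t)\ge\max\{s,t\}$, with equality when $|s-t|\ge\varepsilon$. Consequently $\varphi_i=m(\varphi,\chi_i)$ is convex and continuously differentiable, and:

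a) $\varphi_i(a_i)=2\varepsilon$, and $\varphi_i(z)-\varphi_i(a_i)\ge\lambda D_g(z,a_i)$ for all $z$;

b) $\varphi_i=\varphi$ on the open set $\operatorname{int}(2U)\setminus V$;

c) $\|\varphi_i'\|_*<\delta/2$ on $V$.

Since $f_i(y,z)+f_i(z,y)=0$ and $a_i$ is a solution, both problems are test problems. By (a) and H2, an asymptotically solving sequence for $f_i$ converges to $a_i$. This proves (ii).

For (i), note that (1) holds for $f_i$ exactly when

$$\langle\varphi_i'(y)-v,z-y\rangle\ge0\qquad\forall z\in K. \tag{10}$$

Consider a query $(x,\gamma)$, so that $\gamma>1$. If $\|g'(x)-g'(a)\|_*<\delta$, take $y=b$ and $e=\gamma[w-g'(x)+g'(b)]$. Then $v=\gamma w$, and (b) gives $\varphi_i'(b)-v=(1-\gamma)w$. Thus (10) holds for both problems by the definition of $K$, and the answer is acceptable by (9).

If $\|g'(x)-g'(a)\|_*\ge\delta$, take $e=0$ and let $y$ minimize $\varphi_1+\gamma D_g(\cdot,x)$ on the weakly compact set $K$. Then (10) holds for $i=1$. If $y$ belonged to $V\subset\operatorname{int}K$, we would have $g'(x)=g'(y)+\gamma^{-1}\varphi_1'(y)$, and (c) would give $\|g'(x)-g'(a)\|_*<\delta$. Hence $y\notin V$, and by (b), (10) also holds for $i=2$.

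Given these answers, any method produces the same sequence for the two problems. By (ii), it fails on one of them. $\square$

For the opposite direction we run Algorithm I of [7] with a larger tolerance. Start from $x^0\in K$, and take $\gamma_j\in(\theta,\bar\gamma]$ for some $\bar\gamma>\theta$. At step $j$, obtain an answer $(y^j,e^j)$ to $(x^j,\gamma_j)$, with residual $v^j$. If $v^j=0$, then $y^j$ is a solution by (1), and we stop. Otherwise $x^{j+1}$ minimizes $D_g(\cdot,x^j)$ on the hyperplane $\{z:\langle v^j,z-y^j\rangle=0\}$. The analysis below adapts that of [6] and [7]; see also [5] for a related criterion.

**Proposition 3.3.** *Let $\mathrm{EP}(f,K)$ be solvable and satisfy P4\*, with $K$ not necessarily bounded. Suppose that the algorithm does not stop and that, for some $\sigma<1$,*

$$\|e^j\|_*\le\sigma\gamma_j\,\omega_g(x^j,y^j)\qquad\forall j. \tag{11}$$

*Then $\{x^j\}$ is bounded, $x^j-y^j\to0$, $v^j\to0$, and $\{y^j\}$ is asymptotically solving.*

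*Proof.* Write $Q_j=Q_g(x^j,y^j)$ and $b_j=\|g'(x^j)-g'(y^j)\|_*$. Both are positive, since $x^j=y^j$ would give $v^j=0$. From (11),

$$\langle v^j,x^j-y^j\rangle\ge(1-\sigma)\gamma_jQ_j,\qquad\|v^j\|_*\le2\gamma_jb_j. \tag{12}$$

Let $x^*$ be a solution. By (1) and P4\*, $\langle v^j,x^*-y^j\rangle\le0$. The optimality condition for $x^{j+1}$ reads $g'(x^j)-g'(x^{j+1})=\lambda_jv^j$. Pairing it with $x^j-x^{j+1}$ and using (12) gives $\lambda_j\ge0$. Hence

$$D_g(x^*,x^j)-D_g(x^*,x^{j+1})-D_g(x^{j+1},x^j)=-\lambda_j\langle v^j,x^*-y^j\rangle\ge0.$$

Thus $\{x^j\}$ is bounded by H1, $\sum_jD_g(x^{j+1},x^j)<\infty$, and $x^{j+1}-x^j\to0$ by H2.

Since $\langle v^j,x^j-y^j\rangle=\langle v^j,x^j-x^{j+1}\rangle$, (12) yields $Q_j/b_j\to0$. For $t\in(0,1]$, Proposition 2.1(ii) and H3 give $b_j\le Q_j/t+m(t)$, where $m(t)$ is independent of $j$ and tends to $0$ with $t$. Therefore $\limsup_jb_j\le m(t)$ for all such $t$, so $b_j\to0$.

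It follows that $v^j\to0$, and that $x^j-y^j\to0$ by Proposition 2.1(i) and H2. The last assertion now follows from (1). $\square$

**Corollary 3.4.** *Let $\tau:B\times B\to[0,\infty)$ be continuous off the diagonal, and consider the criterion $\|e\|_*\le\gamma\tau(x,y)$.*

*i) It is sustainable if $\tau\le\sigma\omega_g$ for some $\sigma<1$.*

*ii) It is not sustainable if $\tau(a,b)>\omega_g(a,b)$ for one pair of distinct points $a,b\in\operatorname{int}U$.*

*Proof.* Item (i) follows from Proposition 3.3. For (ii), take $n\in B^*$ with $\|n\|_*=1$ and $\langle n,b-a\rangle=\|b-a\|$. Apply Theorem 3.2 with $u=\lambda n$, where $\omega_g(a,b)<\lambda<\tau(a,b)$. $\square$

The original criterion of Algorithm I lies well below this threshold, and in fact forces summable errors. It implies (11), by the first inequality in Lemma 5.3 of [7]. So (3) applies for large $j$, and then

$$\begin{aligned}D_g(x^{j+1},x^j)&=D_g(x^{j+1},y^j)+D_g(y^j,x^j)+\gamma_j^{-1}\langle e^j,x^{j+1}-y^j\rangle\\&\ge\big(1-\sigma\|x^{j+1}-y^j\|\big)D_g(y^j,x^j).\end{aligned}$$

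The left hand side is summable and $x^{j+1}-y^j\to0$. Hence (3) gives $\sum_j\|e^j\|_*<\infty$.

## 4 Pairs that are extremal for both convexity and smoothness

Corollary 3.4 turns our question into one about the size of $\omega_g$. We first construct random segments on which all bounded convex functions are nearly affine on average. The argument uses the extremal functions and the submultiplicativity familiar from renorming theory [8], [11], [12]. We give it in full because we need constants independent of the subspace $E$.

**Lemma 4.1.** *Let $X$ be infinite dimensional with $r=q(X)<\infty$. Let $E\subset X$ be a finite dimensional subspace and $\eta\in(0,1]$. There is a random pair $(y,h)$, taking finitely many values, such that $y\pm h\in U_X$, $\operatorname{dist}(h,E)\ge\eta$, and*

$$\mathbb E\,\Delta_F(y,h)\le12(6\eta)^{r}\operatorname{osc}F$$

*for every bounded convex $F:U_X\to\mathbb R$.*

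*Proof.* Let $Y=X/E$, so that $q(Y)=r$. For $y\in U_Y$, let $N_\eta(y)$ be the supremum of $\mathbb E\,\#\{n:\|h_n\|\ge\eta\}$ over the dyadic martingales in $U_Y$ that start at $y$. Put $W(\eta)=\sup_yN_\eta(y)$. The function $W$ is nonincreasing, and $W\ge1$ on $(0,1]$.

When $W(\eta)<\infty$, put $F_\eta=-N_\eta$. Joining two martingales that start at $y+h$ and $y-h$ shows that

$$\Delta_{F_\eta}(y,h)\ge0\ \text{ whenever } y\pm h\in U_Y,\qquad\Delta_{F_\eta}(y,h)\ge2\ \text{ if also }\|h\|\ge\eta. \tag{13}$$

We claim that

$$W(6\eta\eta')\le3W(\eta)W(\eta')\qquad(0<\eta\le1/6,\ \ 0<\eta'\le1). \tag{14}$$

Assume that the right hand side is finite, and let $M_0,\dots,M_N$ be a dyadic martingale in $U_Y$. Set $T_0=0$. Let $T_{i+1}$ be the first $n>T_i$ with $\|M_n-M_{T_i}\|\ge2\eta$, or $N$ if there is none. Call the stage $(T_i,T_{i+1}]$ *complete* in the first case.

Condition on the past up to $T_i$, and write $y=M_{T_i}$ and $Z=M_{T_{i+1}}$. The variable $(y+Z)/2$ is the final value of a dyadic martingale starting at $y$, so $\mathbb EF_\eta((y+Z)/2)\ge F_\eta(y)$ by (13). Using (13) again,

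$$2\,\mathbb P(\text{the stage is complete})\le\mathbb E\big[F_\eta(y)+F_\eta(Z)-2F_\eta\big(\tfrac{y+Z}2\big)\big]\le\mathbb EF_\eta(Z)-F_\eta(y).$$

Summing over $i$, the expected number of complete stages is at most $W(\eta)/2$. At most one nonempty stage is incomplete. So the expected number of nonempty stages is at most $W(\eta)/2+1\le\frac32W(\eta)$.

A step of norm greater than $4\eta$ ends its stage, and its norm is known before its sign is drawn. Stopping just before such a step turns the stage into a dyadic martingale in the ball of radius $6\eta$ about $y$. Hence the conditional expected number of steps of norm at least $6\eta\eta'$ in a nonempty stage is at most $W(\eta')+1\le2W(\eta')$. This proves (14).

Next we show that

$$W(\eta)\ge\tfrac13(6\eta)^{-r}. \tag{15}$$

Suppose not. Then $6\eta<1$, and $3W(\eta)\le(6\eta)^{-r_0}$ for some $r_0\in(0,r)$. Iterating (14) gives $W((6\eta)^n\eta)\le(6\eta)^{-nr_0}W(\eta)$ for all $n$, so $W(\delta)\le C\delta^{-r_0}$ on $(0,1]$. For $r_1\in(r_0,r)$, the function

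$$G=\sum_{i\ge0}2^{-ir_1}F_{2^{-i}}$$

is then bounded on $U_Y$, and $\Delta_G(y,h)\ge2(\|h\|/2)^{r_1}$ by (13). Proposition 2.4 makes $Y$ $r_1$-convex, contradicting $q(Y)=r$.

By (15), some dyadic martingale in $U_Y$ has, in expectation, at least $\frac16(6\eta)^{-r}$ steps of norm at least $\eta$. Lift its final values to $U_X$ and take conditional expectations. This gives a dyadic martingale $M$ in $U_X$ that projects onto the chosen one. For bounded convex $F$,

$$\sum_n\mathbb E\,\Delta_F(M_{n-1},h_n)=2[\mathbb EF(M_N)-F(M_0)]\le2\operatorname{osc}F.$$

Every node $(M_{n-1},h_n)$ of the binary tree contributes a nonnegative term. Keep the nodes with $\operatorname{dist}(h_n,E)\ge\eta$, each weighted by the probability of reaching it. Their total weight is at least $\frac16(6\eta)^{-r}$, and normalizing the weights gives the distribution of $(y,h)$. $\square$

Applied to $g$, the lemma locates points where $g$ is flat. Applied to the conjugate of $g$, it locates points where $g$ is sharply curved. To obtain both properties at once, we conjugate $g$ only along a finite dimensional subspace. The resulting parametrization of the graph of $g'$ is the one underlying Spingarn's partial inverse [17].

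**Theorem 4.2.** *For every kernel $g$ on $B$ there are $c,t_0>0$ such that, for each $t\in(0,t_0]$, some $a,b\in\operatorname{int}U$ satisfy*

$$Q_g(a,b)=t,\qquad\|a-b\|\ge c\,t^{1/q},\qquad\|g'(a)-g'(b)\|_*\ge c\,t^{1/q_*}.$$

*Proof.* Subtracting an affine function, we assume $g(0)=0$ and $g'(0)=0$. For a finite dimensional subspace $E\subset B$, to be chosen below, define

$$L(\xi,y)=\min_{x\in y+E}\,[g(x)-\langle\xi,x\rangle],\qquad(\xi,y)\in B^*\times B.$$

By strict convexity, H5 and $\dim E<\infty$, the minimizer $\hat x=\hat x(\xi,y)$ is unique and depends continuously on $(\xi,y)$. It satisfies

$$\hat x-y\in E,\qquad g'(\hat x)-\xi\in E^\perp. \tag{16}$$

For all $y'$ and $\xi'$ we have

$$L(\xi,y')-L(\xi,y)\ge\langle g'(\hat x)-\xi,\,y'-y\rangle,\qquad L(\xi,y)-L(\xi',y)\ge\langle\xi'-\xi,\,\hat x\rangle. \tag{17}$$

The first inequality follows from convexity of $g$ and (16). The second follows by using $\hat x$ as a competitor in $L(\xi',y)$. In particular, $L$ is convex in $y$ and concave in $\xi$.

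We begin with bounds that do not depend on $E$. Let $\nu=\min\{1,\nu_g(0,1/2)\}$, so that $g(x)\ge2\nu\|x\|$ when $\|x\|\ge1/2$. Choose $\rho\in(0,\nu]$ with $g+\rho^2<\nu/2$ on $\rho U$. If $\|\xi\|_*\le\rho$ and $\|y\|\le\rho$, then $L(\xi,y)<\nu/2$, whereas $g(x)-\langle\xi,x\rangle\ge\nu/2$ for $\|x\|\ge1/2$. Since also $g\ge0$, we get

$$\|\hat x(\xi,y)\|<\tfrac12,\qquad|L(\xi,y)|\le\tfrac12\qquad(\|\xi\|_*\le\rho,\ \|y\|\le\rho). \tag{18}$$

Next we estimate $Q_g$ on the diagonals of a rectangle. Given $\xi,k\in B^*$ and $y,h\in B$, put, for $i,j\in\{-1,1\}$,

$$\xi_i=\xi+\tfrac i2k,\qquad y_j=y+\tfrac j2h,\qquad x_{i,j}=\hat x(\xi_i,y_j),\qquad Q_j=Q_g(x_{1,j},x_{-1,-j}).$$

By (16),

$$\big\langle g'(x_{1,j})-g'(x_{-1,-j})-k,\ x_{1,j}-x_{-1,-j}-jh\big\rangle=0.$$

Expand this identity and add the cases $j=\pm1$. The terms $\langle k,h\rangle$ cancel, leaving

$$Q_1+Q_{-1}=\sum_{i,j}\big[\,j\langle g'(x_{i,j}),h\rangle+i\langle k,x_{i,j}\rangle\big].$$

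For fixed $i$, the first inequality in (17) and convexity in $y$ give

$$\begin{aligned}\sum_jj\langle g'(x_{i,j}),h\rangle&=2\sum_j\langle g'(x_{i,j})-\xi_i,\ y+jh-y_j\rangle\\&\le2\sum_j[L(\xi_i,y+jh)-L(\xi_i,y_j)]\le2\Delta_{L(\xi_i,\cdot)}(y,h).\end{aligned}$$

For fixed $j$, the second inequality in (17) and concavity in $\xi$ give

$$\sum_ii\langle k,x_{i,j}\rangle\le2\sum_i[L(\xi_i,y_j)-L(\xi+ik,y_j)]\le2\Delta_{-L(\cdot,y_j)}(\xi,k).$$

Therefore

$$Q_1+Q_{-1}\le2\sum_i\Delta_{L(\xi_i,\cdot)}(y,h)+2\sum_j\Delta_{-L(\cdot,y_j)}(\xi,k). \tag{19}$$

Now fix $t\in(0,1]$, and define $\eta,\zeta\in(0,1]$ by $12(6\eta)^q=12(6\zeta)^{q_*}=t/4$. We make three choices, in this order.

1. Apply Lemma 4.1 to $B^*$, the zero subspace and $\zeta$, and scale by $\rho$. This gives a random pair $(\xi,k)$ with $\|\xi\pm k\|_*\le\rho$ and $\|k\|_*\ge\rho\zeta$.
2. For each of the finitely many values of $k$, take a unit vector at which $k$ attains its norm. Let $E$ be the span of these vectors.
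3. Apply Lemma 4.1 to $B$, $E$ and $\eta$, and scale by $\rho$. This gives a random pair $(y,h)$ with $\|y\pm h\|\le\rho$ and $\operatorname{dist}(h,E)\ge\rho\eta$. Take it independent of $(\xi,k)$.

By (18), each of the four convex functions in (19) has oscillation at most $1$ on the ball of radius $\rho$. Condition on the random pair that determines the function, and apply the lemma to the other pair. This bounds the expectation of each second difference by $t/4$, so $\mathbb E(Q_1+Q_{-1})\le2t$. Fix an outcome and a sign $j$ for which $Q_j\le t$.

It remains to reach the value $t$ exactly. For $\lambda\ge1$, let

$$a=\hat x(\xi_{-1},y_{-j}),\qquad b_\lambda=\hat x(\xi_{-1}+\lambda k,\ y_{-j}+\lambda jh).$$

By (16), $b_\lambda-a\in\lambda jh+E$, and $g'(b_\lambda)-g'(a)$ agrees with $\lambda k$ on $E$. Hence

$$\|b_\lambda-a\|\ge\lambda\rho\eta,\qquad\|g'(b_\lambda)-g'(a)\|_*\ge\lambda\rho\zeta. \tag{20}$$

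The function $\lambda\mapsto Q_g(a,b_\lambda)$ is continuous and equals $Q_j\le t$ at $\lambda=1$. It tends to infinity by (20) and Proposition 2.1(i). So it takes the value $t$ at some $\lambda\ge1$, and we let $b=b_\lambda$. Then (20) gives the required inequalities with $c=\rho/(6\sqrt{48})$.

Finally, take $t_0\le1$ with $0<t_0<\inf_{x\in U}\nu_g(x,1/2)$. For $t\le t_0$, Proposition 2.1(i) forces $\|a-b\|<1/2$. Since $\|a\|<1/2$ by (18), both points lie in $\operatorname{int}U$. $\square$

## 5 The largest tolerance over all kernels

For $s\in[0,\infty)^4$ and $r,r_*\ge2$, write

$$\Lambda_{r,r_*}(s)=\max\{s_1^r,\,s_2^{r_*},\,s_3^{r_*},\,s_4\}.$$

Our main result is the following.

**Theorem 5.1.** *Let $g$ be any kernel on $B$, let $\theta>0$, and let $\psi:[0,\infty)^4\to[0,\infty)$ be nondecreasing in each variable. If the criterion (5) is sustainable, then there is $C$ such that*

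$$\psi(s)\le C\,\Lambda_{q,q_*}(s)^{1-1/q}$$

*for all $s$ near the origin. The conclusion still holds if the method only has to handle continuously differentiable convex minimization problems, and if answers must be exact whenever $\|x-y\|\ge\delta$, for a fixed $\delta>0$.*

*Proof.* For small $t>0$, take $a,b$ from Theorem 4.2. By H2 and Proposition 2.1(i), $\|a-b\|<\delta$ once $t$ is small enough. Exchanging the points if necessary, we assume $D_g(b,a)\ge t/2$. Put

$$d=g'(a)-g'(b),\qquad\omega=\omega_g(a,b)=\frac t{\|a-b\|}\le c^{-1}t^{1-1/q}.$$

Take $n\in B^*$ with $\|n\|_*=1$ and $\langle n,b-a\rangle=\|b-a\|$. Both $u=2\omega n$ and $u=6\omega n$ satisfy (8). Since

$$2d=3(d+2\omega n)-(d+6\omega n),$$

one of them also satisfies $\|d+u\|_*\ge\|d\|_*/2$. Fix that one.

At the triple $(a,b,u)$, the arguments of $\psi$ in (5) are $\|a-b\|$, $\|d+u\|_*$, $\|d\|_*$ and $D_g(b,a)$. They strictly exceed the corresponding coordinates of

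$$s(t)=\tfrac14\big(c\,t^{1/q},\ c\,t^{1/q_*},\ c\,t^{1/q_*},\ t\big).$$

By continuity, the same is true at nearby triples. If $\psi(s(t))>6\omega$, then monotonicity of $\psi$ places $(a,b,u)$ in the interior of the criterion, and Theorem 3.2 shows that no method succeeds. Therefore

$$\psi(s(t))\le6c^{-1}t^{1-1/q}$$

for all small $t$.

There is a constant $A$ such that $s\le s(t)$ coordinatewise whenever $t>A\Lambda_{q,q_*}(s)$. Letting $t$ decrease to this value completes the proof. $\square$

For the converse we need a kernel with prescribed power types of both convexity and smoothness. Combining the two power types in one norm is the subject of [4], and we claim no novelty for the next proposition. We include a proof, based on Pisier's extremal function [11], because we need estimates for a kernel.

**Proposition 5.2.** *Suppose that $B$ is $r$-convex and $B^*$ is $r_*$-convex. Then there is a kernel $g$ such that*

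$$D_g(y,x)\ge2^{1-r}\|x-y\|^r\qquad\forall x,y\in B, \tag{21}$$

*and such that, for each $R>0$ and some constant $C_R$,*

$$\|g'(x)-g'(y)\|_*^{r_*}\le C_RD_g(y,x)\qquad\forall x,y\in RU. \tag{22}$$

*Proof.* Let $\kappa=r_*/(r_*-1)\in(1,2]$. By duality of the moduli ([9], Proposition 1.e.2), $B$ has an equivalent norm $|\cdot|$ with modulus of smoothness $O(t^\kappa)$. The function $\Phi=|\cdot|^r$ satisfies

$$\Delta_\Phi(x,h)\le C(|x|+|h|)^{r-\kappa}|h|^\kappa. \tag{23}$$

This is immediate when $|h|\ge|x|/2$. Otherwise, normalize so that $|x|=1$, and add the two inequalities $|x\pm h|^r\le1+r(|x\pm h|-1)+C|h|^2$.

By Theorem 2.3(ii), we can rescale $|\cdot|$ so that $\sum_n\mathbb E\|h_n\|^r\le\frac12\mathbb E|M_N|^r$ for all dyadic martingales. Define

$$J(M)=\mathbb E|M_N|^r-\sum_n\mathbb E\|h_n\|^r,\qquad g(x)=\inf\{J(M):M_0=x\}.$$

Then $\frac12|x|^r\le g(x)\le|x|^r$. Joining martingales that start at $x\pm h$ gives $\Delta_g(x,h)\ge2\|h\|^r$. In particular, $g$ is convex and continuous.

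The infimum may be restricted to martingales with $J(M)\le|x|^r$, and these satisfy $\mathbb E|M_N|^r\le2|x|^r$. Translate such a martingale by $\pm h$. Using (23) and Hölder's inequality,

$$g(x+h)+g(x-h)-2J(M)\le\mathbb E\,\Delta_\Phi(M_N,h)\le C(2|x|+|h|)^{r-\kappa}|h|^\kappa.$$

Letting $J(M)\to g(x)$ gives the same bound for $\Delta_g(x,h)$. Hence $g$ is Fréchet differentiable, and

$$2^{1-r}\|h\|^r\le\Delta_g\big(x+\tfrac h2,\tfrac h2\big)\le D_g(x+h,x)\le\Delta_g(x,h)\le C(2|x|+|h|)^{r-\kappa}|h|^\kappa. \tag{24}$$

This proves (21), and with it H1 and H2. For distinct $x,y\in RU$, apply Proposition 2.1(ii) with $x$ and $y$ exchanged and $t=D_g(y,x)^{1/\kappa}$. Together with (24), this gives (22). Then (22) and (24) give H3. Finally, $g\ge\frac12|\cdot|^r$ gives H5, and H4 follows by minimizing $g-\langle\xi,\cdot\rangle$ for each $\xi\in B^*$. $\square$

**Theorem 5.3.** *Suppose that $B$ is $r$-convex and $B^*$ is $r_*$-convex, and let $g$ be the kernel of Proposition 5.2. There is $\sigma>0$ such that, for every $\theta>0$, the criterion (5) with*

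$$\psi(s)=\sigma\min\{1,\Lambda_{r,r_*}(s)\}^{1-1/r}$$

*is sustainable.*

*Proof.* By (21), $\|x-y\|\le2D_g(y,x)^{1/r}$. Hence

$$D_g(y,x)^{1-1/r}\le2\,\omega_g(x,y)\qquad\forall x,y\in B. \tag{25}$$

Consider an acceptable answer, so that $y\in U$. Put $u=e/\gamma$, $d=g'(x)-g'(y)$ and

$$\Theta=\min\big\{1,\ \max\{\|x-y\|^r,\ \|d\|_*^{r_*},\ D_g(y,x)\}\big\}^{1-1/r}.$$

There is a constant $C$ such that $\Theta\le C\,D_g(y,x)^{1-1/r}$. For $\|x-y\|\le1$ this follows from (21) and (22) with $R=2$. For $\|x-y\|>1$ it follows from (21) and $\Theta\le1$.

Let $\beta=r_*(1-1/r)$. Since $\beta\ge1$ and $v/\gamma=d+u$,

$$\min\{1,\|v/\gamma\|_*\}^\beta\le2^\beta\max\{\Theta,\|u\|_*\}.$$

So the criterion implies $\|u\|_*\le\sigma2^\beta\max\{\Theta,\|u\|_*\}$. If $\sigma2^\beta<1$, it follows that

$$\|u\|_*\le\sigma2^\beta C\,D_g(y,x)^{1-1/r}. \tag{26}$$

For small $\sigma$, (25) and (26) give $\|u\|_*\le\frac12\omega_g(x,y)$, and Proposition 3.3 applies. $\square$

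Theorem 5.3 applies to all $r>q$ and $r_*>q_*$, and to $r=q$, $r_*=q_*$ when these infima are attained. Thus the exponents in Theorem 5.1 are optimal in every space $B$ that carries a kernel.

With this kernel, Algorithm II of [7] also accepts errors of this size. Indeed, for $z=(g')^{-1}[g'(y)-u]$, (25) gives $D_g(y,z)^{1-1/r}\le2\|u\|_*$, so (26) implies (4) once the constant in (26) is small enough. For Algorithm I, we can say exactly how far the exponent $1$ in (3) may be lowered.

**Corollary 5.4.** *Let $r>1$. The criterion $\|e\|_*\le\sigma\gamma\min\{1,D_g(y,x)\}^{1-1/r}$ is sustainable for some kernel $g$ and some $\sigma>0$ if and only if $B$ is $r$-convex.*

*Proof.* If $B$ is $r$-convex, then $B^*$ is $r_*$-convex for some $r_*$ by Theorem 2.3(i). The criterion is then contained in that of Theorem 5.3.

Conversely, Corollary 3.4(ii) gives $\sigma\min\{1,D_g(b,a)\}^{1-1/r}\le\omega_g(a,b)$ for distinct $a,b\in\operatorname{int}U$. Label the points so that $D_g(b,a)\ge Q_g(a,b)/2$. Since $Q_g$ is bounded and continuous on $U\times U$, we obtain $Q_g(a,b)\ge c\|a-b\|^r$ there. For $y\pm h\in U$,

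$$\Delta_g(y,h)=\int_0^1\frac{Q_g(y+\lambda h,\,y-\lambda h)}{2\lambda}\,d\lambda\ge c'\|h\|^r.$$

Proposition 2.4 shows that $B$ is $r$-convex. $\square$

We comment on two restrictions in Theorem 5.1. The positive lower bound on $\gamma$ cannot be removed. If $\psi$ and $K$ are bounded, then the queries $(0,\gamma_j)$ with $\gamma_j\to0$ give $v^j\to0$, so the answers are asymptotically solving by (1). Also, as in [7], one kernel and one criterion serve for all iterations. Methods that change either of them during the run are not covered.

We end with the Lebesgue spaces.

**Example 5.5.** Let $B$ be $\ell_p$ or any infinite dimensional $L^p$ space, with $1<p<\infty$ and $p'=p/(p-1)$. Then $q=\max\{p,2\}$ and $q_*=\max\{p',2\}$, and both infima are attained (see [9], Sections 1.e and 1.f).

Consider the criterion $\|e\|_*\le\sigma\gamma\min\{1,T\}^\alpha$, where $\alpha>0$ and $T$ is one of the four arguments in (5). By Theorems 5.1 and 5.3, it is sustainable for some kernel and some $\sigma>0$ exactly when $\alpha$ is at least the following value.

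| $T$ | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| $\lVert x-y\rVert$ | $1$ | $p-1$ |
| $\gamma^{-1}\lVert v\rVert_*$ or $\lVert g'(x)-g'(y)\rVert_*$ | $p'/2$ | $2/p'$ |
| $D_g(y,x)$ | $1/2$ | $1/p'$ |

For $p\ne2$ the entry in the second row exceeds $1$. Hence (2) is not sustainable in these spaces for any kernel or any $\sigma>0$.

Imposing several insufficient bounds at once does not help. Let $\psi(s)=\sigma\min\{1,s_1^{\alpha_1},\dots,s_4^{\alpha_4}\}$, and evaluate the bound of Theorem 5.1 at $s=(t^{1/q},t^{1/q_*},t^{1/q_*},t)$ as $t\downarrow0$. Together with Theorem 5.3, this shows that (5) is sustainable for some kernel and some $\sigma>0$ if and only if at least one $\alpha_i$ reaches its value in the table.
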